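\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{Reparameterizing Discrete Mirror Descent\\ Exactly as Projected Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous time, mirror descent can be written as gradient descent on a new set of parameters. For the known reparameterizations this equivalence is lost after discretization. We show that the equivalence can be made exact in discrete time. For every smooth mirror map and every compact set of weights, we construct one reparameterization and one equality constraint such that a gradient step followed by a Euclidean projection equals the mirror descent step, for all losses and all learning rates. This covers the exponentiated gradient update and its matrix version. For separable mirror maps the compact set can be dropped. The parameters lie in a Hilbert space. With only $O(d^r)$ parameters for $d$ weights, $r\ge2$, the error per step at learning rate $\eta$ is $O(\eta^{r+1})$, and $O(d^2)$ parameters recover the regret bound of mirror descent with its leading constant. We give necessary and sufficient criteria for exactness and for every order of accuracy. We also show that the nonconvex constraint, the infinite dimension and the compact set are each needed in the general theorem.
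\end{abstract}

\section{Introduction}
A mirror descent (MD) update \citep{mirror,eg} is specified by a convex \emph{potential} $F$ on a domain $\C\subseteq\RR^d$. It takes its steps in the coordinates given by the \emph{link} $f=\nabla F$. Reparameterized gradient descent instead writes the weights as $w=q(u)$ and takes Euclidean steps in $u$. If $u$ is constrained to a set $\M$, each step is followed by the nearest point projection $\Pi_\M$, which gives projected gradient descent (PGD):
\begin{align}
f(w_{s+1})&=f(w_s)-\eta_s\nabla L_s(w_s), &&\text{(MD)}\label{eq:md}\\
u_{s+1}&=\Pi_\M\big(u_s-\eta_s\nabla(L_s\circ q)(u_s)\big). &&\text{(PGD)}\label{eq:pgd}
\end{align}
\citet{reparam} showed that for many links one can choose $q$ and $\M$ so that the two updates have the same continuous-time limit. The unnormalized exponentiated gradient update (EGU), with $f=\log$, arises from $w_i=u_i^2/4$ without a constraint. The normalized update (EG) arises when $u$ is kept on a sphere. For $\eta_s>0$ these pairs of updates differ, and the main question left open in that paper is when the discrete versions track each other.

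The discrepancy matters for learning. It is of order $\eta^2$ per step, and regret bounds concern about $\eta^{-2}$ steps, so its total effect need not vanish as $\eta\to0$. We show that it can be removed altogether: for a suitable pair $(\M,q)$ we have $q(u_s)=w_s$ at every step.

\paragraph{Contributions}
The derivative of $q$ in the directions normal to $\M$ has no effect in continuous time. In discrete time it changes where the projection lands. We choose this derivative so that the squared distance minimized by the projection becomes a Bregman divergence whose minimizer is the MD iterate. This leads to the following results.
\begin{itemize}[leftmargin=4mm]
\item We give a necessary and sufficient criterion for PGD to equal MD (Theorem~\ref{thm:criterion}).
\item We show that the criterion can be met for \emph{every} smooth potential on every compact set of weights (Theorem~\ref{thm:main}). The pair $(\M,q)$ does not depend on the losses or the learning rates, the steps need not be small, and $q$ is one-to-one on $\M$. For separable potentials, including EGU, Burg and all tempered updates, one pair works on the whole domain (Theorem~\ref{thm:sep}).
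\item We characterize when the error per step is $O(\eta^{r+1})$, and achieve this with $O(d^r)$ parameters for every $r\ge2$ (Theorem~\ref{thm:finite}). With $O(d^2)$ parameters, PGD has the regret bound of MD up to an additive constant at $\eta\propto T^{-1/2}$ (Corollary~\ref{cor:finite}).
\item We show that the form of the main theorem is forced. With no constraint, or with any convex constraint, even an error of $o(\eta^2)$ is possible only for quadratic $F$ (Theorem~\ref{thm:convex}). Exactness for EGU or EG needs infinitely many parameters, and exactness for EG cannot hold on the whole simplex (Propositions~\ref{prop:dim} and~\ref{prop:compact}).
\end{itemize}
The general construction is an existence result. We do not claim that its projection is cheaper than running MD directly.

\paragraph{Previous work}
\citet{winnow} proved regret bounds for the discretized square reparameterization in several settings. \citet{ghai} gave the first general comparison, with error $O(\eta^{3/2})$ per step and regret $O(T^{2/3})$. \citet{barakat} improved these to $O(\eta^2)$ and $O(\sqrt T)$, with a leading constant that depends on higher derivatives of $F$ and $q$. Both papers assume a change of variables in $\RR^d$ with $J_qJ_q^\top=H_F^{-1}$. This makes the metric $H_F$ flat, which already fails for EG on three experts. Theorem~\ref{thm:convex} shows that their order $\eta^2$ cannot be improved with convex constraints.

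Closest to our main theorem is the result of \citet{li}, who used Nash's embedding theorem to write every mirror \emph{flow} as a gradient flow on a submanifold. An isometric embedding corresponds to the case $r=1$ of our criterion. Exactness at all learning rates is a condition on pairs of points, which Nash's theorem does not supply. Discrete MD has also been identified with non-Euclidean gradient methods \citep{raskutti,mirrorless}. In a different direction, \citet{abbe} emulate general learning algorithms by stochastic gradient descent on networks that contain a memory and are built for a given learning rate. Our parameters store only the current weight vector, and one model serves all learning rates.

The proofs use three classical ideas: the Bregman form of proper scoring rules \citep{savage}, embeddings by Fourier features \citep{screw}, and the addition of small, rapidly oscillating coordinates to raise a metric \citep{nash54}.

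\paragraph{Some basic notation}
We write $J$ for Jacobians, $H$ for Hessians, $^\top$ for adjoints, and $|\cdot|$ for Euclidean, Hilbert and operator norms. Smooth means $C^\infty$. A potential is a smooth function $F$ with $H_F\succ0$ on an open convex set $\C$, whose dual domain $\Theta=f(\C)$ is convex. The last condition holds whenever $F$ is of Legendre type. The Bregman divergence is $D_F(v,w)=F(v)-F(w)-f(w)^\top(v-w)$. We use the dual variable $\theta=f(w)$, the dual step $g=-\eta\nabla L(w)$, and the matrix
\[
A(\theta)=J_{f^{-1}}(\theta)=H_F(w)^{-1}.
\]
In this notation MD is the map $\theta\mapsto\theta+g$. All Hilbert spaces are real. A complex $L^2$ space carries the real part of its usual inner product.

\section{Discrete-time Projected Gradient Descent}
Let $\Omega\subseteq\Theta$ be open and convex. A \emph{reparameterization over $\Omega$} consists of an embedded $d$-dimensional submanifold $\M$ of a Hilbert space $\HH$ and a map $q$, defined on a neighborhood of $\M$, that takes $\M$ diffeomorphically onto $f^{-1}(\Omega)$. Both are at least $C^2$. Let $m(\theta)$ be the point of $\M$ with $f(q(m(\theta)))=\theta$, and let $B(\theta)=J_q(m(\theta))$. The chain rule gives $BJ_m=A$.

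From $m(\theta)$, the gradient step in \eqref{eq:pgd} goes to $m(\theta)+B(\theta)^\top g$. We call the reparameterization \emph{exact} if $m(\theta+g)$ is the unique point of $\M$ nearest to this point, whenever $\theta,\theta+g\in\Omega$. In that case \eqref{eq:md} and \eqref{eq:pgd} produce the same weights for all losses and learning rates, as long as the dual iterates stay in $\Omega$.

For $x\in\Omega-\theta$ define
\[
\rho_\theta(x)=\tfrac12|m(\theta+x)-m(\theta)|^2,\qquad j_\theta(x)=B(\theta)\big(m(\theta+x)-m(\theta)\big).
\]
Expanding the square shows that the projection returns $m(\theta+x)$, where $x$ minimizes
\begin{equation}\label{eq:obj}
\rho_\theta(x)-g^\top j_\theta(x).
\end{equation}
To a $C^2$ function $\rho$ with $\rho(0)=0$ and $\nabla\rho(0)=0$ we attach its \emph{radial potential} $\Phi$:
\begin{equation}\label{eq:radial}
\Phi(x)=\int_0^1\frac{\rho(tx)}{t^2}\dd t,\qquad
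\nabla\Phi(x)=\int_0^1\frac{\nabla\rho(tx)}{t}\dd t,\qquad
H_\Phi(x)=\int_0^1H_\rho(tx)\dd t.
\end{equation}
It depends linearly on $\rho$. Integrating the derivative of $\rho(tx)/t$ over $[0,1]$ gives
\begin{equation}\label{eq:legendre}
\rho(x)=x^\top\nabla\Phi(x)-\Phi(x),\qquad\text{and hence}\qquad\nabla\rho(x)=H_\Phi(x)\,x.
\end{equation}
Let $\Phi_\theta$ be the radial potential of $\rho_\theta$.

\begin{theorem}\label{thm:criterion}
A reparameterization over $\Omega$ is exact if and only if, for every $\theta\in\Omega$, the function $\Phi_\theta$ is strictly convex and $j_\theta=\nabla\Phi_\theta$. In that case $J_m^\top J_m=A$.
\end{theorem}
\begin{proof}
We drop the subscript $\theta$. If $j=\nabla\Phi$, then \eqref{eq:legendre} gives
\begin{equation}\label{eq:bregman}
\rho(x)-g^\top j(x)=D_\Phi(g,x)-\Phi(g).
\end{equation}
The right side has the unique minimizer $x=g$ for every $g$ exactly when $\Phi$ is strictly convex.

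It remains to show that exactness implies $j=\nabla\Phi$. Stationarity of \eqref{eq:obj} at $x=g$ reads $\nabla\rho(x)=J_j(x)^\top x$. Therefore $V(x)=x^\top j(x)-\rho(x)$ satisfies $\nabla V=j$. It follows that $\frac{\mathrm d}{\mathrm dt}\big(V(tx)/t\big)=\rho(tx)/t^2$. Since $V(x)=O(|x|^2)$, integration gives $V=\Phi$. Finally, differentiating $j=\nabla\Phi$ at $0$ gives $A=BJ_m=H_\rho(0)=J_m^\top J_m$.
\end{proof}

The criterion involves only $m$ and $B$. The next lemma recovers the constraint and the map $q$ from them.

\begin{lemma}\label{lem:q}
Let $m:\Omega\to\HH$, and let $B(\theta):\HH\to\RR^d$ be bounded linear maps with $BJ_m=A$. Let $\vartheta$ map a neighborhood of $m(\Omega)$ to $\Omega$, with $\vartheta(m(\theta))=\theta$. If $m$, $B$ and $\vartheta$ are $C^r$, $2\le r\le\infty$, then
\[
\psi(u)=u-m(\vartheta(u)),\qquad \M=\{\psi=0\},\qquad q(u)=f^{-1}(\vartheta(u))+B(\vartheta(u))\,\psi(u)
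\]
define a $C^r$ reparameterization over $\Omega$ with the given $m$ and $B$.
\end{lemma}
\begin{proof}
The left inverse $\vartheta$ makes $m$ an embedding with image $\M$, and $q\circ m=f^{-1}$. On $\M$ we have $J_q=AJ_\vartheta+B(I-J_mJ_\vartheta)=B$.
\end{proof}

\begin{example}[A normalized unit as MD]\label{ex:unit}
Let $\M$ be the upper half of the unit circle and let
\[
q(y,z)=\tfrac12\big(yz+\arctan(y/z)\big).
\]
On $\M$ the gradient of $q$ is $(z,0)$, which is not tangent to the circle unless $y=0$. The gradient step goes to $(y+gz,z)$, and normalizing preserves the ratio of the two coordinates. So $\theta=y/z$ becomes exactly $\theta+g$. This is MD with $f^{-1}(\theta)=\frac12\big(\frac{\theta}{1+\theta^2}+\arctan\theta\big)$ and $A(\theta)=(1+\theta^2)^{-2}$.
\end{example}

\begin{example}[A layer of normalized units as MD]\label{ex:layer}
Fix finitely many vectors $a_n$ spanning $\RR^d$ and radii $c_n>0$. Keep $(y_n,z_n)$ on the upper half circle of radius $c_n$, and let $w=w_0+\frac12\sum_na_n\big(y_nz_n+c_n^2\arctan(y_n/z_n)\big)$. A PGD step adds $a_n^\top g$ to $y_n/z_n$. Hence $y_n/z_n=a_n^\top\theta+b_n$ at all times, where $b_n$ is set by the initialization. Backpropagation followed by rescaling each unit is therefore exactly MD with
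\[
A(\theta)=\sum_n\frac{c_n^2\,a_na_n^\top}{\big(1+(a_n^\top\theta+b_n)^2\big)^2}.
\]
If the $a_n$ are coordinate vectors times $\lambda$, the diagonal entries can be any Riemann sums for convolutions of positive functions with the approximate identity $\frac{2\lambda}{\pi}(1+\lambda^2t^2)^{-2}$. So these matrices approximate the matrix $A$ of any separable potential uniformly on compact sets.
\end{example}

\section{Exact Reparameterization}
Call $F$ \emph{eventually quadratic} if $\C=\RR^d$ and $H_F$ is constant outside a compact set. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $F$ be any potential and let $\K\subset\C$ be compact. There are a separable Hilbert space $\HH$, a closed smooth $d$-dimensional submanifold $\M\subset\HH$, and a smooth map $q:\HH\to\RR^d$ that takes $\M$ diffeomorphically onto $\RR^d$, with the following property. For all differentiable losses $L_s$ and all learning rates $\eta_s$, if $u_1\in\M$ and $q(u_1)=w_1$, then the projections in \eqref{eq:pgd} are unique and
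\[
q(u_s)=w_s
\]
for as long as the MD iterates \eqref{eq:md} stay in $\K$. If $F$ is eventually quadratic, the same holds with $\K$ replaced by $\RR^d$.
\end{theorem}

By Theorem~\ref{thm:criterion}, we need an embedding $m$ with three properties. It must induce the metric $A$, every $\Phi_\theta$ must be strictly convex, and $\nabla\Phi_\theta$ must be a \emph{linear} function of the increments of $m$. The third requirement is circular, since adding coordinates that represent $\nabla\Phi_\theta$ changes the distances and thus changes $\Phi_\theta$. We break the circle with features that represent their own contribution.

Say that a family of vector-valued functions $h_\theta(x)$ on $\RR^d$ is \emph{readable} from a map $\varphi$ if
\[
h_\theta(x)=R(\theta)\big(\varphi(\theta+x)-\varphi(\theta)\big)
\]
for bounded linear maps $R(\theta)$ that depend smoothly on $\theta\in\RR^d$. Say that $h$ has \emph{density} $b$ if
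\[
h_\theta(x)=\re\int_{\RR^d}b(\theta,\xi)\,(e^{\ii\xi^\top x}-1)\dd\xi.
\]
We call $h$ \emph{admissible} if it has a density that is smooth in $\theta$ and satisfies
\begin{equation}\label{eq:adm}
|\partial_\theta^\alpha b(\theta,\xi)|\le C\,|\xi|^{-d}(1+|\xi|)^{-N}
\end{equation}
for every $\alpha$ and $N$, with a constant $C=C(\alpha,N)$ that is locally uniform in $\theta$. If $\nabla\rho$ has a density $\beta$ with $\int|\xi||\beta|\dd\xi<\infty$, then Fubini's theorem and a dilation in \eqref{eq:radial} show that $\nabla\Phi$ has the density
\begin{equation}\label{eq:sharp}
\beta^\sharp(\xi)=\int_1^\infty t^{d-1}\beta(t\xi)\dd t.
\end{equation}

\begin{lemma}\label{lem:features}
For every admissible $h$ and every $\eps>0$ there is a smooth map $\varphi$ from $\RR^d$ to a separable Hilbert space such that
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\rho(x)=\frac12|\varphi(\theta+x)-\varphi(\theta)|^2$ does not depend on $\theta$, $H_\rho(0)=\eps I$, and $H_\rho\succeq-\eps I$ everywhere;
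\item both $h$ and $\nabla\Phi$ are readable from $\varphi$, where $\Phi$ is the radial potential of $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b$ be the density of $h$. For $n\ge1$ and $t>0$ put
\[
\omega_n(t)=(1+t)^n\sup\big\{|\xi|^{2d}|\partial_\theta^\alpha b(\theta,\xi)|^2:\ |\xi|=t,\ |\theta|\le n,\ |\alpha|\le n\big\}.
\]
By \eqref{eq:adm}, each $\omega_n$ is bounded and decays faster than every power. Choose $1\le t_1<t_2<\cdots$ tending to infinity so that $\omega_1(t)+\dots+\omega_n(t)\le t^{-n}$ for $t\ge t_n$. Let $\nu(t)=1$ on $[0,t_1)$ and $\nu(t)=t^{-n}$ on $[t_n,t_{n+1})$. Then $\nu$ is positive, nonincreasing, decays faster than every power, and satisfies $\omega_n\le C_n\nu$ for all $n$. Define
\[
\mu(\xi)=c\,|\xi|^{-d-3/2}\,\nu(|\xi|),\qquad \varphi(\theta)=\big(\xi\mapsto e^{\ii\xi^\top\theta}-1\big)\in L^2(\mu\dd\xi).
\]
All moments $\int|\xi|^{2l}\mu\dd\xi$ with $l\ge1$ are finite, so $\varphi$ is well defined and smooth. As $\mu$ is radial, we can choose $c$ so that $\int\xi\xi^\top\mu\dd\xi=\eps I$. Then (i) follows from $\rho(x)=\int(1-\cos\xi^\top x)\,\mu\dd\xi$.

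Each component of $h_\theta(x)$ is the inner product of $\varphi(\theta+x)-\varphi(\theta)$ with the corresponding component of
\begin{equation}\label{eq:readout}
\xi\mapsto e^{\ii\xi^\top\theta}\,\overline{b(\theta,\xi)}\big/\mu(\xi).
\end{equation}
For $|\theta|,|\alpha|\le n$ we have $|\partial_\theta^\alpha b|^2/\mu\le C_n'|\xi|^{-d+3/2}(1+|\xi|)^{-n}$. Since $n$ is arbitrary, every $\theta$-derivative of \eqref{eq:readout} has a majorant in $L^2(\mu\dd\xi)$, locally uniformly in $\theta$. So $h$ is readable.

The function $\nabla\rho$ has the density $\beta=-\ii\xi\mu$. Because $\nu$ is nonincreasing, \eqref{eq:sharp} gives
\[
|\beta^\sharp(\xi)|\le|\xi|\int_1^\infty t^d\mu(t\xi)\dd t\le|\xi|\,\mu(\xi)\int_1^\infty t^{-3/2}\dd t=2|\xi|\,\mu(\xi).
\]
Thus $|\beta^\sharp|^2/\mu\le4|\xi|^2\mu$, and \eqref{eq:readout} with $\beta^\sharp$ in place of $b$ shows that $\nabla\Phi$ is readable.
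\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:extend} in Appendix~\ref{app:extend}, $F$ agrees near $\K$ with an eventually quadratic potential. We may therefore assume that $F$ is eventually quadratic. Then $\Theta=\RR^d$, and $A$ is constant outside a compact set. We construct an exact reparameterization over $\RR^d$.

\emph{Step 1: splitting the metric.} Fix $\eps>0$ with $A\succ6\eps I$ everywhere. There are finitely many constant matrices $Q_n\succ0$ and smooth functions $a_n$, constant outside a compact set, such that
\begin{equation}\label{eq:split}
A(\theta)=6\eps I+\sum_na_n(\theta)^2Q_n.
\end{equation}
Indeed, each positive definite matrix has positive coordinates in some basis of the symmetric matrices that consists of positive definite matrices. The coordinates remain positive in a neighborhood. Cover the compact range of $A-6\eps I$ by finitely many such neighborhoods, and take smooth functions supported in them whose squares sum to one on the range. Multiplying these by the square roots of the coordinates and composing with $A-6\eps I$ gives the $a_n$. Write $a=(a_n)_n$.

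\emph{Step 2: an almost convex main term.} Let $G_n(y)=1-\exp(-\frac12y^\top Q_ny)$. For $0<\delta\le1$ put
\[
\rho^0_\theta(x)=\delta^2\sum_na_n(\theta)\,a_n(\theta+x)\,G_n(x/\delta),
\]
and let $\Phi^0_\theta$ be its radial potential. Note that $H_{\rho_\theta^0}(0)=\sum_na_n(\theta)^2Q_n$. The functions $G_n$, $\nabla G_n$ and $|y|\,|H_{G_n}(y)|$ are bounded, and so are $a_n$ and its derivatives. The product rule and the estimate $|a_n(\theta+x)-a_n(\theta)|\le C\delta|x/\delta|$ give
\[
H_{\rho^0_\theta}(x)=\sum_na_n(\theta)^2H_{G_n}(x/\delta)+O(\delta),
\]
uniformly in $\theta$ and $x$.

Next, $\int_0^1H_{G_n}(ty)\dd t\succeq0$ for all $y$. By a linear change of variables it suffices to check this for $Q_n=I$, where $H_{G_n}(y)=e^{-|y|^2/2}(I-yy^\top)$. The integral is a positive multiple of the identity on $y^\perp$, and its eigenvalue along $y$ is
\[
\int_0^1(1-t^2|y|^2)\,e^{-t^2|y|^2/2}\dd t=e^{-|y|^2/2}>0.
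\]
By \eqref{eq:radial}, for all sufficiently small $\delta$,
\begin{equation}\label{eq:almost}
H_{\Phi^0_\theta}(x)\succeq-\eps I\qquad\text{for all }\theta,x.
\end{equation}

For each fixed $\delta$, the family $\nabla\Phi^0_\theta$ is admissible. To see this, note that $\nabla a_n$ has compact support. So $\nabla\rho^0_\theta$ and all its $\theta$-derivatives are Schwartz functions of $x$, locally uniformly in $\theta$. Since $\nabla\rho^0_\theta(0)=0$, Fourier inversion gives a density $\beta(\theta,\xi)$ of $\nabla\rho^0_\theta$ with the same property. Then \eqref{eq:sharp} yields
\[
|\partial^\alpha_\theta\beta^\sharp(\theta,\xi)|\le C|\xi|^{-d}\int_{|\xi|}^\infty t^{d-1}(1+t)^{-N-d}\dd t\le C'|\xi|^{-d}(1+|\xi|)^{-N}\qquad(N\ge1).
\]

\emph{Step 3: the embedding.} The function $a$ is a constant plus a smooth function of compact support, so the family $h_\theta(x)=a(x)-a(0)$ is admissible. Let $\varphi_1$ be the map that Lemma~\ref{lem:features} gives for this family. Readability at $\theta=0$ provides a bounded linear map $V$ with
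\[
a(\theta')-a(\theta)=V\big(\varphi_1(\theta')-\varphi_1(\theta)\big)\qquad\text{for all }\theta,\theta'.
\]
Now fix $\delta$ so small that \eqref{eq:almost} holds and $\delta|V|<1$. Then $S=(I-\delta^2V^\top V)^{1/2}$ is boundedly invertible. Let $\varphi_2$ be the map that Lemma~\ref{lem:features} gives for the family $\nabla\Phi^0_\theta$. For $l=1,2$, let $\rho^l$ and $\Phi^l$ be the functions attached to $\varphi_l$ in that lemma.

Let $\gamma_n(y)$ be the function $\xi\mapsto e^{\ii\xi^\top y}$ in $L^2$ of the centered Gaussian measure with covariance $Q_n$. The map $\gamma_n$ is smooth, and $\langle\gamma_n(y),\gamma_n(y')\rangle=1-G_n(y'-y)$. In the direct sum $\HH$ of all these spaces, define
\[
m(\theta)=\Big(2\sqrt\eps\,\theta,\ \ S\varphi_1(\theta),\ \ \varphi_2(\theta),\ \ \big(\delta\,a_n(\theta)\,\gamma_n(\theta/\delta)\big)_n\Big).
\]
The last block contributes $\rho^0_\theta(x)+\frac{\delta^2}2|a(\theta+x)-a(\theta)|^2$ to $\rho_\theta(x)$. The second block contributes $\rho^1(x)-\frac{\delta^2}2|a(\theta+x)-a(\theta)|^2$. The two extra terms cancel, so
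\[
\rho_\theta(x)=2\eps|x|^2+\rho^1(x)+\rho^2(x)+\rho^0_\theta(x),\qquad
\Phi_\theta(x)=2\eps|x|^2+\Phi^1(x)+\Phi^2(x)+\Phi^0_\theta(x).
\]

\emph{Step 4: checking the criterion.} By Lemma~\ref{lem:features}(i), \eqref{eq:radial} and \eqref{eq:almost}, we have $H_{\Phi_\theta}\succeq(4\eps-3\eps)I$. So $\Phi_\theta$ is strictly convex. Each term of $\nabla\Phi_\theta$ is readable from $m$: the term $4\eps x$ from the first block, $\nabla\Phi^1$ from the second block after applying $S^{-1}$, and both $\nabla\Phi^2$ and $\nabla\Phi^0_\theta$ from the third block. Hence there is a smooth $B$ with
\[
B(\theta)\big(m(\theta+x)-m(\theta)\big)=\nabla\Phi_\theta(x).
\]
Differentiating at $x=0$ and using \eqref{eq:split} gives $BJ_m=H_{\rho_\theta}(0)=A$. Let $\vartheta(u)$ be the first block of $u$ divided by $2\sqrt\eps$. Lemma~\ref{lem:q} gives a smooth $q$ on all of $\HH$ and a closed manifold $\M$. This reparameterization is exact by Theorem~\ref{thm:criterion}.
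\end{proof}

\begin{example}[EG and matrix EG as PGD]
The negative entropy on the open simplex is a potential in affine coordinates. So is the negative von Neumann entropy on the positive definite $n\times n$ matrices of trace one. Their MD updates are EG and matrix EG \citep{meg}, and in both cases $\Theta$ is the whole space. Fix $w_1$ and any $R>0$. All runs with $\sum_s\eta_s|\nabla L_s(w_s)|\le R$ stay in one compact set. So a single pair $(\M,q)$ reproduces all of these runs, and inherits every guarantee known for them.
\end{example}

For regret against a fixed compact set, one model serves all horizons.

\begin{corollary}\label{cor:regret}
Let $\K$ be compact and convex, and let $F$ be $1$-strongly convex near $\K$ with respect to a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The pair $(\M,q)$ in Theorem~\ref{thm:main} can be chosen so that the following holds. For all $T$, all constant $\eta>0$, all differentiable convex losses on $\RR^d$ and all $v,w_1\in\K$, the PGD weights $w_s=q(u_s)$ satisfy
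\begin{equation}\label{eq:regret}
\sum_{s=1}^T\big(L_s(w_s)-L_s(v)\big)\le\frac{D_F(v,w_1)}\eta+\frac\eta2\sum_{s=1}^T\|\nabla L_s(w_s)\|_*^2.
\end{equation}
The weights may leave $\K$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:extend} gives an eventually quadratic $\tilde F$ that is $1$-strongly convex on $\RR^d$ and equals $F$ near $\K$. PGD equals MD for $\tilde F$ everywhere. Inequality \eqref{eq:regret} is the standard bound for that update \citep{beck}, since $D_{\tilde F}(v,w_1)=D_F(v,w_1)$.
\end{proof}

\section{Separable and Tempered Updates}
\subsection{Reparameterization on the Whole Domain}
The tempered updates of \citet{reparam} use the link $(w^{1-\tau}-1)/(1-\tau)$ in each coordinate $w>0$. They include EGU as the limit $\tau\to1$ and the Burg update at $\tau=2$. Their potentials are \emph{separable}, that is, $F(w)=\sum_iF_i(w_i)$ on a product of intervals. For such potentials no compact set is needed.

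\begin{theorem}\label{thm:sep}
For every separable potential and every integer $r\ge2$, there is an exact $C^r$ reparameterization over the whole dual domain $\Theta$.
\end{theorem}
\begin{proof}
On a product of manifolds, both the gradient step and the projection act factor by factor. So we may take $d=1$.

Let $p=r+2$, and let $\kappa$ be the characteristic function of the probability density $\mu(\xi)\propto(1+\xi^2)^{-p}$. It is a multiple of the $p$-fold convolution of $e^{-|t|}$, so it is positive, integrable and $C^{2p-2}$. By a partition of unity, write $A=\sum_{n\ge1}a_n^2$ with smooth, compactly supported $a_n\ge0$. We do this so that there are compact intervals $I_n,I_n'\subset\Theta$ with $\supp a_n\subset\operatorname{int}I_n$ and $I_n\subset\operatorname{int}I_n'$, where the family $(I_n')$ is locally finite in $\Theta$.

For numbers $\lambda_n\ge1$ chosen below, let $e_n(t)$ be the function $\xi\mapsto e^{\ii\lambda_nt\xi}$ in $L^2(\mu\dd\xi)$. This curve is $C^{p-1}$. Define $m$ up to a constant by $m'(t)=(a_n(t)e_n(t))_n$, so that $|m'|^2=A$. With $t=\theta+x$, \eqref{eq:legendre} gives
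\[
\Phi_\theta''(x)=\frac{\rho_\theta'(x)}x=\sum_na_n(t)\,h_n(\theta,t),\qquad
h_n(\theta,t)=\frac1{t-\theta}\int_\theta^ta_n(y)\,\kappa\big(\lambda_n(t-y)\big)\dd y.
\]
Each $h_n$ is an average over a segment, so it is jointly $C^{2p-2}$, also at $t=\theta$. Since $\kappa>0$, we have $\Phi_\theta''>0$.

It remains to represent $\Phi_\theta''$ linearly in $m'$. A real function $h(t)=\int\hat h(\omega)e^{\ii\omega t}\dd\omega$ in the Sobolev space $W^{p,2}(\RR)$ equals $\langle b,e_n(t)\rangle$ for $b(\xi)=\lambda_n\overline{\hat h(\lambda_n\xi)}/\mu(\xi)$. Moreover,
\[
|b|^2=C\lambda_n\int|\hat h(\omega)|^2(1+\omega^2/\lambda_n^2)^p\dd\omega\le C'\lambda_n\|h\|_{W^{p,2}}^2.
\]
Apply this to $h=\chi_nh_n(\theta,\cdot)$, where $\chi_n$ is a smooth cutoff that is supported in $I_n$ and equals one on $\supp a_n$. The resulting vector $b_n(\theta)$ is $C^r$ in $\theta$, because $p+r=2p-2$.

For $\theta\notin I_n'$ and $t\in I_n$,
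\[
h_n(\theta,t)=\frac1{|t-\theta|}\int_0^\infty a_n(t\mp y)\,\kappa(\lambda_ny)\dd y,
\]
with the upper sign when $\theta<t$. Here all derivatives of order at most $2p-2$ are bounded by $C_n/\lambda_n$, with $C_n$ independent of $\lambda_n$. So outside $I_n'$, the vector $b_n$ and its first $r$ derivatives have norm at most $C_n'\lambda_n^{-1/2}$. Choose $\lambda_n$ to make this at most $2^{-n}$.

By local finiteness, $b(\theta)=(b_n(\theta))_n$ is a $C^r$ curve in the direct sum. It satisfies $\langle b(\theta),m'(\theta+x)\rangle=\Phi_\theta''(x)$. Thus $B(\theta)=b(\theta)^\top$ gives $j_\theta=\Phi_\theta'$ and $Bm'=A$. For a fixed $\theta_0$, the function $t\mapsto\langle b(\theta_0),m(t)\rangle$ has a positive derivative. Composing its inverse with $b(\theta_0)^\top$ gives a left inverse $\vartheta$ of $m$ on an open set. Lemma~\ref{lem:q} and Theorem~\ref{thm:criterion} finish the proof.
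\end{proof}

\subsection{Minimum-divergence Solutions}
The implicit bias of MD \citep{bias} now holds for a Euclidean method without any condition on the size of the steps.

\begin{corollary}
Let $F$ be separable and use the reparameterization of Theorem~\ref{thm:sep}. Suppose that each $L_s$ depends on $w$ only through $Xw$, as in linear regression with arbitrary mini-batches, and that the dual steps stay in $\Theta$. If the PGD weights converge to $w_\infty\in\C$ with $Xw_\infty=y$, then $w_\infty$ minimizes $D_F(w,w_1)$ subject to $Xw=y$.
\end{corollary}
\begin{proof}
By exactness, every $f(w_s)-f(w_1)$ lies in the row space of $X$. So does $f(w_\infty)-f(w_1)$, and this is the optimality condition of the convex problem.
\end{proof}
Signed weights $w=w_+-w_-$ are covered by applying the corollary to the pair $(w_+,w_-)$.

\section{Finitely Many Parameters}
A smooth reparameterization has \emph{order $r\ge1$} if, for small $g$, PGD moves $m(\theta)$ to $m(\theta+x)$ with $|x-g|=O(|g|^{r+1})$, locally uniformly in $\theta$. Truncating the criterion of Theorem~\ref{thm:criterion} characterizes this property.

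\begin{theorem}\label{thm:finite}
A smooth reparameterization has order $r$ if and only if, for every $\theta$, the Taylor polynomials of degree $r$ of $j_\theta$ and $\nabla\Phi_\theta$ at $0$ agree. For every potential and every open convex $\Omega$ with compact closure in $\Theta$, there is a reparameterization of order $r$ over $\Omega$ in $\RR^k$, where
\[
k=\binom{d+r}r-1+\frac{d(3d+11)}2.
\]
\end{theorem}
\begin{proof}
Only points of $\M$ within distance $2|B^\top g|$ of $m(\theta)$ compete in the projection. Since $\M$ is embedded, nearest points exist for small $g$ and satisfy $|x|=O(|g|)$. Put $E=j_\theta-\nabla\Phi_\theta$. By \eqref{eq:legendre}, the gradient of \eqref{eq:obj} is
\begin{equation}\label{eq:stat}
H_{\Phi_\theta}(x)\,(x-g)-J_E(x)^\top g.
\end{equation}
It vanishes at a nearest point, and $H_{\Phi_\theta}(0)=J_m^\top J_m\succ0$. If the Taylor polynomials agree, then $J_E(x)=O(|x|^r)$ and the order is $r$.

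Conversely, suppose the order is $r$ and the lowest nonzero homogeneous Taylor term $E_n$ of $E$ has degree $n\le r$. We have $n\ge1$ because $E(0)=0$. The terms of degree $n$ in \eqref{eq:stat} give $J_{E_n}(g)^\top g=0$ for all $g$. So $E_n=\nabla P$ for $P(g)=g^\top E_n(g)$. Euler's identity gives $P=(n+1)P$. Hence $E_n=0$, a contradiction.

For existence, let $p(\theta)$ list all monomials of degrees $1,\dots,r$. For small $\eps>0$, the matrix $A-\eps^2J_p^\top J_p$ is positive definite near the closure of $\Omega$. Extend it from $\Omega$ to a smooth metric on a large torus. Every compact smooth Riemannian $d$-manifold has a smooth isometric embedding in $\RR^{d(3d+11)/2}$ \citep{nash56}. Let $e$ be such an embedding of the torus, and set $m=(\eps p,e)$. Then $J_m^\top J_m=A$ on $\Omega$.

The coordinates of $p(\theta+x)-p(\theta)$ form a basis of the polynomials in $x$ that have degree at most $r$ and vanish at $0$. So there is a smooth $B$ for which $j_\theta$ is the Taylor polynomial of degree $r$ of $\nabla\Phi_\theta$. In particular $BJ_m=A$. The monomials of degree one give a linear left inverse of $m$, and Lemma~\ref{lem:q} applies.
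\end{proof}

To obtain a regret bound for all horizons, we project onto a compact piece of this manifold.

\begin{corollary}\label{cor:finite}
Let $\K,\K'\subset\C$ be compact and convex with $\K\subset\operatorname{int}\K'$, and let $F$ be $1$-strongly convex on $\K'$ with respect to $\|\cdot\|$. Take the reparameterization of Theorem~\ref{thm:finite} with $\Omega\supset f(\K')$, and project onto $m(f(\K'))$. There are constants $c,C>0$ with the following property. For all $T$, $v\in\K$, $w_1\in\K'$ and differentiable convex losses with $\eta\|\nabla L_s(w_s)\|_*\le c$, the regret of PGD is at most the right side of \eqref{eq:regret} plus
\[
C\eta^r\sum_{s=1}^T\|\nabla L_s(w_s)\|_*^{r+1}.
\]
\end{corollary}
\begin{proof}
Consider one step from $w$ to $w'$, and let $x=f(w')-f(w)=O(|g|)$. The point $w'$ minimizes \eqref{eq:obj} over $\K'$. So \eqref{eq:stat} equals $-A(\theta+x)\,n$ for some $n$ in the normal cone of $\K'$ at $w'$. Since $H_{\Phi_\theta}(0)=A(\theta)$, we get
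\[
x=g-\tilde n+O(|g|^{r+1}),\qquad \tilde n=\big(I+O(|g|)\big)\,n.
\]
Let $\kappa>0$ be the distance from $\K$ to the boundary of $\K'$. Then $n^\top(w'-v)\ge\kappa|n|$, and hence $\tilde n^\top(w'-v)\ge0$ if $c$ is small enough. The three-point identity now gives
\[
D_F(v,w')+D_F(w',w)-D_F(v,w)=x^\top(w'-v)\le g^\top(w'-v)+O(|g|^{r+1}).
\]
By strong convexity, $g^\top(w'-w)\le\frac12\|g\|_*^2+D_F(w',w)$. Therefore
\[
-g^\top(w-v)\le D_F(v,w)-D_F(v,w')+\tfrac12\|g\|_*^2+O(|g|^{r+1}).
\]
The left side is at least $\eta(L_s(w)-L_s(v))$. All constants are uniform by compactness, and summing over $s$ proves the claim.
\end{proof}
For $r=2$, bounded gradients and $\eta\propto T^{-1/2}$, the extra term is bounded as $T\to\infty$. Thus $O(d^2)$ parameters give the regret bound of MD with the same leading constant, whatever the curvature of the metric $H_F$. The constants $c$ and $C$ depend on $F$, $\K$, $\K'$, $r$ and the norm.

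\section{Limits of Reparameterization}
We first show that the constraint must be nonconvex. Here $q$ may be many-to-one, so the parameters may carry any amount of hidden state. The choice $\M=\HH$ is plain gradient descent. The set $\mathcal S$ below stands for the states that the algorithm can reach.

\begin{theorem}\label{thm:convex}
Let $\M$ be a closed convex subset of a Hilbert space, and let $q$ be $C^1$ near $\M$. Let $\mathcal S\subseteq\M$ be such that $q(\mathcal S)\subseteq\C$ is open and connected. Suppose that for all $u\in\mathcal S$ and $g\in\RR^d$, the point $u(t)=\Pi_\M(u+tJ_q(u)^\top g)$ lies in $\mathcal S$ for small $t>0$, and
\[
f(q(u(t)))=f(q(u))+tg+o(t^2).
\]
Then $F$ is quadratic on $q(\mathcal S)$.
\end{theorem}
\begin{proof}
Fix $g$, and put $v(u)=J_q(u)^\top g$ and $a(u)=g^\top A(f(q(u)))\,g$. Let $P_u$ be the projection onto the closed tangent cone of $\M$ at $u$. For $u\in\M$ one has $\Pi_\M(u+tv)=u+tP_uv+o(t)$ as $t\downarrow0$ \citep{zar}. The first-order part of the assumption therefore gives $a(u)=\langle v(u),P_uv(u)\rangle=|P_uv(u)|^2$ on $\mathcal S$. Hence
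\begin{equation}\label{eq:cone}
\langle v(u),z\rangle\le\sqrt{a(u)}\,|z|\qquad\text{for $u\in\mathcal S$ and $z$ in the tangent cone at $u$}.
\end{equation}

Fix $u\in\mathcal S$. We have $a(u(t))=a_0+a_1t+o(t)$, where $a_1$ is the third derivative of the convex conjugate $F^*$ at $f(q(u))$ in direction $g$. The projection is firmly nonexpansive, so $u(t)$ is Lipschitz and $|u'|^2\le\langle v(u),u'\rangle$ almost everywhere. With $I=\int_0^t|u'|^2$, \eqref{eq:cone} gives
\[
I\le\langle v(u),u(t)-u\rangle\le\sqrt{a_0}\,|u(t)-u|\le\sqrt{a_0tI},
\]
so $I\le a_0t$. The derivative $u'(y)$ lies in the tangent cone at $u(y)$. Using \eqref{eq:cone} again,
\[
g^\top\big(q(u(t))-q(u)\big)=\int_0^t\langle v(u(y)),u'(y)\rangle\dd y\le\frac12\int_0^t\big(a(u(y))+|u'(y)|^2\big)\dd y\le a_0t+\frac{a_1}4t^2+o(t^2).
\]
By assumption the left side is $a_0t+\frac{a_1}2t^2+o(t^2)$. So $a_1\le0$, and replacing $g$ by $-g$ gives $a_1=0$. The third derivative of $F^*$ thus vanishes on the connected open set $f(q(\mathcal S))$, so $H_F$ is constant on $q(\mathcal S)$.
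\end{proof}

The next two statements concern reparameterizations as defined in Section~2, where $q$ is one-to-one on $\M$. They are proved in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:dim}
EGU, EG and the tempered updates with $\tau\ne0$ have no exact reparameterization in a finite-dimensional space, over any nonempty $\Omega$.
\end{proposition}

\begin{proposition}\label{prop:compact}
EG on three experts has no exact reparameterization over its whole dual domain, in any Hilbert space.
\end{proposition}

\noindent\textbf{Open problem}\, The proof of Proposition~\ref{prop:compact} uses arbitrarily long steps. Is there one reparameterization of EG on the whole open simplex that is exact for all steps with $|g|\le1$?

\section{Conclusion and Future Work}
We showed that discrete mirror descent, for any smooth potential and on any compact set of weights, is Euclidean projected gradient descent in other parameters. The identity $j_\theta=\nabla\Phi_\theta$ governs how closely the two updates agree. Its linear part is the continuous-time condition, each further Taylor coefficient gains one power of the learning rate, and the full identity together with convexity gives equality. Several questions remain.
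\begin{itemize}[leftmargin=4mm]
\item Which potentials have an exact reparameterization with finitely many parameters? Example~\ref{ex:layer} gives a family that is dense among the separable potentials. We do not know whether such potentials are dense among all potentials.
\item In Example~\ref{ex:layer} the projection only rescales each unit. It would be useful to find equally simple constraints that give order two for EG and matrix EG.
\item Our exact results concern the update \eqref{eq:md}, including affine constraints that can be absorbed into the domain. They do not cover an additional Bregman projection onto inequality constraints.
\end{itemize}

\section*{Broader Impact}
This work is mathematical and concerns the relation between two families of optimization methods. We foresee no direct societal consequences.

\appendix

\section{Extending a Potential}\label{app:extend}
The following is a standard gluing argument for convex functions.

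\begin{lemma}\label{lem:extend}
For every potential $F$ and compact $\K\subset\C$, some eventually quadratic potential $\tilde F$ equals $F$ near $\K$. If $\K$ is convex and $F$ is $1$-strongly convex near $\K$ with respect to a norm, then $\tilde F$ can be taken $1$-strongly convex on $\RR^d$.
\end{lemma}
\begin{proof}
Replace $\K$ by its convex hull. Let $\K_t$ be its closed $t$-neighborhood and $h$ its support function. Choose $\kappa>0$ so that $\K_{4\kappa}$ lies in $\C$, and in the region of strong convexity when that is assumed. Let $\zeta$ be a smooth cutoff that equals one on $\K_{3\kappa}$ and is supported in $\K_{4\kappa}$. Let $\beta$ be smooth, with $\beta=0$ on $(-\infty,\kappa]$, $0\le\beta''\le1$, and $\beta''=1$ on $[2\kappa,\infty)$. Put
\[
b(w)=\int_{|n|=1}\beta\big(n^\top w-h(n)\big)\dd n.
\]
This function is smooth and convex, vanishes on $\K_\kappa$, and grows at most quadratically. If $w$ has distance at least $3\kappa$ from $\K$, the unit vectors $n$ with $n^\top w-h(n)>2\kappa$ form a nonempty open set. For large $|w|$ this set contains the cap $\{n^\top w\ge|w|/2\}$. So $H_b$ is uniformly positive definite at these points. For large $\Lambda$, the function $F_1=\zeta F+\Lambda b$ therefore has the required convexity everywhere, and it equals $F$ on $\K_\kappa$.

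Let $F_2=\Lambda'(|w|^2-R^2)$, where the open ball of radius $R$ contains $\K_\kappa$. For large $\Lambda'$, the function $F_2$ has the required convexity, $F_2<F_1-1$ on $\K_\kappa$, and $F_2>F_1+1$ outside a compact set. Take a smooth convex $\sigma$ with $\sigma(t)=|t|$ for $|t|\ge1$, and set $\tilde F=\frac12\big(F_1+F_2+\sigma(F_1-F_2)\big)$. Since $|\sigma'|\le1$ and $\sigma''\ge0$, its Hessian dominates a convex combination of $H_{F_1}$ and $H_{F_2}$. It equals $F$ on $\K_\kappa$ and $F_2$ outside a compact set.
\end{proof}

\section{Necessity of Infinite Dimension and of Compactness}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Suppose an exact reparameterization in $\RR^k$ exists. Fix $\theta\in\Omega$ and $g\ne0$, and put $a(t)=g^\top A(\theta+tg)\,g$. We show that $a$ extends from a small interval $I\ni0$ to a bounded real-analytic function on $\RR$, and that this extension is at least $t^{-N}$ for some $N$ and all large $t$.

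Let $c(t)=m(\theta+tg)$. By Theorem~\ref{thm:criterion}, $a=|c'|^2$ on $I$. For $y\in I$ consider the affine map $\ell_y(t)=c(y)+(t-y)B(\theta+yg)^\top g$. By exactness $\ell_y(t)$ projects to $c(t)$, so $\ell_y(t)-c(t)\perp c'(t)$ for all $y,t\in I$.

Let $V$ be the span of the maps $\ell_y-\ell_0$. It is a finite-dimensional space of affine maps. Let $P(t)$ be the orthogonal projection onto $V(t)=\{\ell(t):\ell\in V\}$. Outside a finite set, $P$ is a rational function of $t$. It is bounded, so this rational function has no pole on $\RR$ or at infinity. From now on $P$ denotes the rational function.

On $I$ we have $c'(t)\perp V(t)$, and $z(t)=c(t)-\ell_0(t)=(\ell_t-\ell_0)(t)$ lies in $V(t)$. By continuity, $Pc'=0$ and $z=Pz$ throughout $I$. Let $b=\ell_0'$. Differentiating $z=Pz$ gives
\[
z'=P'z-Pb,\qquad c'=P'z+(I-P)\,b.
\]
The first equation is linear with analytic coefficients on $\RR$. So $z$, $c'$ and $a$ extend analytically to $\RR$.

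In the variable $\sigma=1/t$ the equation reads $\frac{\mathrm dz}{\mathrm d\sigma}=\frac{\mathrm dP}{\mathrm d\sigma}z+\sigma^{-2}Pb$, and $P$ is analytic at $\sigma=0$. Variation of constants gives $z=\sigma^{-1}\alpha(\sigma)+\beta(\sigma)\log|\sigma|$ on each side of $0$, with $\alpha$ and $\beta$ analytic at $0$. Since $P'=-\sigma^2\frac{\mathrm dP}{\mathrm d\sigma}$, we obtain
\[
c'=\alpha_1(\sigma)+\sigma^2\beta_1(\sigma)\log|\sigma|
\]
with $\alpha_1$ and $\beta_1$ analytic at $0$. This is bounded. It is not identically zero, because $c'$ is analytic on $\RR$ and $c'(0)\ne0$. Its leading term therefore bounds its norm from below by a power of $|\sigma|$. This proves the claim about $a$.

Now let $g$ be a coordinate vector. For each of the listed updates, $a$ is analytic on the interval where $\theta+tg\in\Theta$, so it agrees there with the extension. For EGU and the tempered updates, $a=w_i^\tau$ as $w_i$ ranges over $(0,\infty)$. This is unbounded when $\tau\neq0$. For EG, $a=w_i(1-w_i)$ decays exponentially as $t\to\infty$. Both cases contradict the claim.
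\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Identify $\Theta$ with $\RR^3$ modulo the all-ones vector, so that $w_i\propto e^{\theta_i}$. Suppose an exact reparameterization over $\Theta$ exists. By Theorem~\ref{thm:criterion}, $m$ induces the Fisher metric. Under $w\mapsto2\sqrt w$ this is the metric of an open octant of a sphere. So $m$, as a function of $w$, is bounded and extends continuously to the closed simplex. Let $m_1,m_2,m_3$ be its values at the vertices.

Fix $\theta$ and define
\[
\sigma(g)=\lim_{t\to\infty}\frac{\Phi_\theta(tg)}t=\int_0^\infty\frac{\rho_\theta(tg)}{t^2}\dd t.
\]
This function is finite and convex, hence continuous. By \eqref{eq:legendre} and $j_\theta=\nabla\Phi_\theta$, it equals $\lim_{t\to\infty}g^\top j_\theta(tg)$. Therefore
\begin{equation}\label{eq:cones}
\sigma(g)=g^\top B(\theta)\big(m_i-m(\theta)\big)
\end{equation}
when $g_i$ is the unique largest coordinate of $g$. By continuity this holds on the closure of that cone. The closed cone is generated by the two vectors $-e_l$ with $l\ne i$, and their sum is $e_i$ in $\Theta$. It follows that
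\[
W(\theta)=\sigma(e_i)+\sigma(-e_i)=\int_{-\infty}^\infty\frac{\rho_\theta(te_i)}{t^2}\dd t
\]
equals $\sum_{l=1}^3\sigma(-e_l)$. So it does not depend on $i$, and it is positive.

Take $\theta=(0,-T,-2T)$ and let $T\to\infty$. With $i=2$ we have $TW(\theta)=\int\rho_\theta(Tye_2)\,y^{-2}\dd y$. The function $\rho_\theta(Tye_2)$ is uniformly bounded. It tends to $0$ for $y<1$ and to $\frac12|m_1-m_2|^2$ for $y>1$. For $|y|\le\frac12$ it is at most $\frac12T^2y^2e^{-T/2}$, because the squared speed of $m$ along $e_2$ is $w_2(1-w_2)\le e^{-T/2}$ there. Dominated convergence gives $TW(\theta)\to\frac12|m_1-m_2|^2$. The same computation with $i=3$ gives $2TW(\theta)\to\frac12|m_1-m_3|^2$. Hence
\[
|m_1-m_3|^2=2\,|m_1-m_2|^2.
\]
Exchanging the roles of experts $2$ and $3$ gives $|m_1-m_2|^2=2|m_1-m_3|^2$. So $m_1=m_2=m_3$. Then \eqref{eq:cones} makes $\sigma$ linear, which gives $W(\theta)=0$, a contradiction.
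\end{proof}

\end{document}
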